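# Generalization Error Bounds for Iterative Algorithms with Spherical Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Pensia, Jog, and Loh (2018) bounded the mutual information $I(S;W)$ between the training set and the output of a noisy, iterative algorithm. Their method fails for perturbed SGD, whose noise is uniform on a sphere, because a single step can reveal infinite information. We ask whether the output really carries this information. For a $\beta$-smooth, possibly non-convex loss with gradients bounded by $L$, and a stepsize $\eta<1/\beta$, we prove that the last iterate satisfies

$$I(S;W_T)\le (1+o(1))\,\frac{Td}{2}\log(1+L^2)+\log\frac{C}{1-\eta\beta}$$

as the dimension $d$ and the number of steps $T$ grow. The leading term is exactly the bound for Gaussian noise of the same covariance. Its constant is optimal, and at $\eta=1/\beta$ the information can be infinite. Under uniform sampling, we also obtain the $1/n$ rate known for Langevin dynamics, up to a term exponentially small in $d$. In contrast, when $\eta\beta$ is of order $dT$, the last iterate can memorize every sampled data point, however small the gradients are.

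## 1 Introduction

A learning algorithm that retains little information about its training set cannot overfit by much [17]. For iterative algorithms, this information is usually controlled by treating each noisy update as one use of a channel. With Gaussian noise, Pensia, Jog, and Loh [13] obtained in this way a bound that needs no convexity and permits data-dependent sampling.

The same authors identified an algorithm beyond the reach of this argument. The perturbed SGD of Ge et al. [6] adds a uniformly random unit vector to each gradient. Distinct translates of this noise are mutually singular, so the channel has infinite capacity, and [13] concludes that the mutual information would be infinite. Tholeti and Kalyani [14] set spherical noise aside for the same reason in their study of privacy.

The conclusion is correct when the whole trajectory is released. Usually, however, one releases a single vector. This paper asks: *how much does the last iterate, or the average iterate, pay for the singularity of the noise?* The answer depends on the stepsize. Below $1/\beta$, the last iterate obeys the Gaussian bound to leading order. At $1/\beta$, its information can be infinite, although smooth losses continue to generalize in high dimension. At polynomially larger stepsizes, it can encode the entire history of the algorithm.

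To our knowledge, no finite distribution-free bound on $I(S;W)$ was previously available for this algorithm. The sharper bounds of Mou et al. [10] and Negrea et al. [11] require Gaussian noise. Wang et al. [16] allow other noise, but use divergences between its translates, which are maximal for the sphere. Issa et al. [9] assume that the noise has a density. Two other approaches make no use of the injected noise. The non-convex stability bounds of Hardt et al. [7] grow exponentially in $\beta\sum_t\eta_t$. Neu et al. [12] bound the information of a Gaussian perturbation of the output, and pay for the sensitivity of the loss and its gradient to that perturbation.

Our proof follows the algorithm with an auxiliary path whose steps are radial projections onto the sphere. The small discrepancy between the two paths is then absorbed by the last two noise vectors. Steering one process along another at a cost in relative entropy is a known idea, found in generalized couplings [3], privacy amplification by iteration [5], shifted composition [1], and diffusion approximation [15]. Our two-step estimate is a dimension-free relative of Falconer's energy method for spherical averages [4]. The $1/n$ bound uses the second-moment method for mixtures [8].

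Section 2 describes the setting. Section 3 contains the upper bounds and the examples that limit them. Section 4 treats specific algorithms, and Section 5 lists what remains open. Supporting lemmas and the longer proofs appear in the Appendix.

## 2 Problem setting

We write $|\cdot|$ for the Euclidean norm, $h$ for differential entropy, and $x^{(t)}$ for $(x_1,\dots,x_t)$. The letter $C$ denotes a universal constant whose value may change between occurrences. Let $\nu$ be the uniform distribution on the unit sphere $\mathbb S^{d-1}$. For $\xi\sim\nu$ and $y\in\mathbb R^d$, we use the standard estimates

$$\mathbb E e^{\langle y,\xi\rangle}\le e^{|y|^2/(2d)},\qquad \mathbb E\langle y,\xi\rangle^4\le 3|y|^4/d^2. \tag{1}$$

Throughout, $d\ge4$ and $n,T\ge2$.

### 2.1 Preliminaries

The training set is $S=(z_1,\dots,z_n)\sim\mu^{\otimes n}$, with $z_i\in\mathcal Z$. Given a loss $\ell$, the generalization error of an output $W$ is

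$$\mathrm{gen}=\mathbb E\Big[\ell(W,z')-\frac1n\sum_{i=1}^n\ell(W,z_i)\Big],$$

where $z'\sim\mu$ is independent of $(S,W)$.

**Lemma 1** (Xu and Raginsky [17], Theorem 1). *If $\ell(w,z')$ is $R$-sub-Gaussian for every $w$, then $|\mathrm{gen}|\le\sqrt{2R^2I(S;W)/n}$.*

### 2.2 Class of learning algorithms

At time $t$, the algorithm selects $Z_t$ from $S$ and forms the noisy direction

$$D_t=-F(W_{t-1},Z_t)+r_t\xi_t,$$

where the $\xi_t\sim\nu$ are independent and $r_t>0$. Starting from a fixed $W_0$, the iterates and the output are

$$W_t=W_0+\sum_{s\le t}\eta_{t,s}D_s,\qquad W=W_0+\sum_{t\le T}\lambda_tD_t, \tag{2}$$

with deterministic positive coefficients.

*Perturbed SGD* is the case $\eta_{t,s}=\eta_s$, that is, $W_t=W_{t-1}+\eta_tD_t$. Its last iterate corresponds to $\lambda_t=\eta_t$. The *standard* version [6] has $\eta_t=\eta$ and $r_t=1$. As in [13], the function $F$ need not be related to $\ell$.

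**Assumption 1.** $|F(w,z)|\le L$, and $F(\cdot,z)$ is $\beta$-Lipschitz for each $z$.

**Assumption 2.** The pair $(S,Z^{(T)})$ is independent of $\xi^{(T)}$.

Thus, as in [13], the sampling may depend on the data and on earlier samples, but not on the iterates.

**Assumption 3.** The noise weights $c_t=\lambda_tr_t$ satisfy $b_t:=c_{t-1}/c_t\in[1/4,4]$ for $2\le t\le T$.

Define

$$\theta_t=\frac L{r_t},\qquad \theta=\max_t\theta_t,\qquad I_{\rm G}=\sum_{t=1}^T\frac d2\log(1+\theta_t^2),\qquad \kappa=\beta\,\eta_{T-1,T-1}\frac{\lambda_T}{\lambda_{T-1}}.$$

The quantity $I_{\rm G}$ is the bound that Theorem 1 of [13] gives for perturbed SGD when $\nu$ is replaced by $N(0,I_d/d)$, which has the same covariance. For the last iterate of perturbed SGD, $\kappa=\eta_T\beta$.

## 3 Main results

Assumptions 1–3 are in force throughout this section.

### 3.1 Bound on mutual information

**Theorem 1.** *Suppose $\kappa<1$.*

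*(a) The mutual information is finite:*

$$I(S;W)\le d\log\Big(\frac{2}{c_T}\sum_{t=1}^Tc_t(1+\theta_t)\Big)+\log\frac C{1-\kappa}.$$

*(b) If $\delta:=\theta+d^{-1/2}\le1/24$, then*

$$I(S;W)\le(1+C\delta)\,I_{\rm G}+Cd\theta^2+\log\frac C{1-\kappa}.$$

Part (b) is the main statement, since part (a) is uninformative when $d>n$. The term $Cd\theta^2$ is the cost of a constant number of steps.

*Proof.* Let $\mathcal F_t$ be generated by $(S,Z^{(T)},\xi^{(t)})$, and put $u_t=-F(W_{t-1},Z_t)/r_t$. Then $u_t$ is $\mathcal F_{t-1}$-measurable, $|u_t|\le\theta_t$, and

$$W=W_0+\sum_{t=1}^Tc_t(u_t+\xi_t).$$

Given $\mathcal F_{T-2}$, the vector $u_T$ is a $\kappa b_T$-Lipschitz function of $\xi_{T-1}$. Hence Lemma 3(i) in Appendix A applies to any translate of this function, with $b=b_T$, $k=\lfloor d/2\rfloor$, and $m=(1-\kappa)b_T$.

For (a), let $\bar W=(W-W_0)/c_T$ and $\varrho=\sum_tc_t(1+\theta_t)/c_T$. Since $|\bar W|\le\varrho$, we have $h(\bar W)\le\frac d2\log(2\pi e\varrho^2/d)$. Lemma 3(i) gives

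$$h(\bar W\mid S)\ge h(\bar W\mid\mathcal F_{T-2})\ge\frac d2\log\frac{4\pi}d-\log\frac C{1-\kappa}.$$

Subtracting proves (a). We prove (b) in three steps.

*The auxiliary path.* Set $a_1=u_1$. For $t=1,\dots,T-2$, write

$$a_t+\xi_t=(1+\rho_t)\,\omega_t,\qquad \omega_t\in\mathbb S^{d-1},\quad\rho_t>-1.$$

Let $J_t$ be an integer nearest to $\rho_t/\delta$, and set

$$e_t=(\rho_t-\delta J_t)\,\omega_t,\qquad a_{t+1}=u_{t+1}+b_{t+1}e_t.$$

Thus we record the direction of each step and a rounded length, and carry the rounding error forward. We have $|e_t|\le\min\{|\rho_t|,\delta/2\}$. It follows that $|\rho_t|\le|a_t|\le3\delta$ and $|J_t|\le3$. Telescoping gives

$$W=W_0+\sum_{t\le T-2}c_t(1+\delta J_t)\,\omega_t+c_TX,\qquad X=b_T(a_{T-1}+\xi_{T-1})+u_T+\xi_T. \tag{3}$$

*The errors do not accumulate.* Let $\tau_t=(\mathbb E|a_t|^4)^{1/4}$. Lemma 2 gives $|\rho_t|\le|\langle a_t,\xi_t\rangle|+|a_t|^2/2$. Since $a_t$ is $\mathcal F_{t-1}$-measurable, (1) yields

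$$(\mathbb E\rho_t^4)^{1/4}\le\big(3^{1/4}d^{-1/2}+\tfrac32\delta\big)\tau_t\le3\delta\tau_t. \tag{4}$$

Hence $\tau_{t+1}\le\theta_{t+1}+12\delta\tau_t$, and so

$$\tau_t\le2\theta,\qquad\sum_t\tau_t^2\le(1-12\delta)^{-2}\sum_t\theta_t^2. \tag{5}$$

By (4) and Markov's inequality, $p_t:=\mathbb P(J_t\ne0)\le(6\tau_t)^4$. As $J_t$ has at most six nonzero values,

$$H(J_t)\le p_t\log(e/p_t)+p_t\log6\le4\sqrt{p_t}\le144\,\tau_t^2. \tag{6}$$

*Counting the information.* By (3),

$$I(S;W)\le I(S;\omega^{(T-2)},X)+\sum_tH(J_t).$$

Let $q=N(0,(1+b_T^2)I_d/d)$. Compare the conditional law of $(\omega^{(T-2)},X)$ given $S$ with $\nu^{\otimes(T-2)}\otimes q$. The chain rule and convexity of relative entropy give

$$I(S;\omega^{(T-2)},X)\le\sum_{t\le T-2}\mathbb E\,\mathrm{KL}(P_{\omega_t\mid\mathcal F_{t-1}}\|\nu)+\mathbb E\,\mathrm{KL}(P_{X\mid\mathcal F_{T-2}}\|q).$$

By Lemma 2, the $t$-th summand is at most $(d/2+1)\tau_t^2$. By Lemma 3(i) and (5), the last term is at most

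$$d\,\mathbb E(4|a_{T-1}|+\theta)^2+\log\frac C{1-\kappa}\le81d\theta^2+\log\frac C{1-\kappa}.$$

Combining these bounds with (5) and (6),

$$I(S;W)\le\frac{d/2+145}{(1-12\delta)^2}\sum_t\theta_t^2+81d\theta^2+\log\frac C{1-\kappa}.$$

To finish, use $1/d\le\delta^2$ and $\theta_t^2\le(1+\delta^2)\log(1+\theta_t^2)$. ∎

### 3.2 Consequences

Together, the two parts of Theorem 1 cover every value of $L$.

**Corollary 1.** *For standard perturbed SGD with $\eta\beta<1$ and $d,T\ge C$,*

$$I(S;W_T)\le\big(1+Cd^{-1/2}+CT^{-1/3}\big)\frac{Td}2\log(1+L^2)+\log\frac C{1-\eta\beta}.$$

*Proof.* If $L\le T^{-1/3}$, apply part (b) and note that $dL^2\le4I_{\rm G}/T$. Otherwise apply part (a). For large $T$ we then have $\log(4T)\le(T/2-1)\log(1+L^2)$, so

$$d\log(2T(1+L))\le d\log(4T)+d\log(1+L^2)\le I_{\rm G}.\qquad∎$$

By Lemma 1, the generalization bound of [13] therefore holds to leading order for spherical noise, under the same sampling strategies.

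### 3.3 Uniform sampling

With uniform sampling and Gaussian noise, the rate $\sqrt{I_{\rm G}/n}$ improves to $\sqrt{I_{\rm G}}/n$ for small steps [10]. The gain arises because a noisy step conceals which data point was used. A spherical step can identify that point exactly. Nevertheless, the faster rate survives.

**Theorem 2.** *Consider perturbed SGD, with $c_t=\eta_tr_t$ in Assumption 3, and with indices sampled uniformly with replacement. Suppose $d\theta^2\le1$ and $0\le\ell\le1$. Put*

$$K=\beta\max_t\eta_t,\qquad\varepsilon=T\exp\Big(-\frac d{512(1+K)^2}\Big).$$

*(a) If $K<1$ and $W=W_T$, then*

$$|\mathrm{gen}|\le\frac C{(1-K)^2}\,\frac{\sqrt{I_{\rm G}}}n+C\varepsilon.$$

*(b) For any $K$, if $\ell(\cdot,z)$ is $L_\ell$-Lipschitz and $W$ is a fixed convex combination of the iterates, then*

$$|\mathrm{gen}|\le\frac{C\sqrt{I_{\rm G}}+8L_\ell\,\theta\max_tc_t}n+C\varepsilon.$$

The proof is in Appendix B. Note that $\varepsilon\le1/n$ once $d\ge512(1+K)^2\log(nT)$. Part (a) includes the 0–1 loss. Part (b) allows $\eta\beta$ as large as a constant multiple of $\sqrt{d/\log(nT)}$.

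### 3.4 Lower bounds

**Theorem 3.** *Consider standard perturbed SGD with $\eta=1$ and $W_0=0$, and fix any $L>0$. In each example below, $F(\cdot,z)$ is a gradient and $|F|\le L$.*

*(a) There is an example with $\beta=0$ and $I(S;W_T)\ge I_{\rm G}/(1+TL^2)$.*

*(b) For $0<\beta\le1$, there is a convex example with uniform sampling such that*

$$I(S;W_T)\ge p\log\frac1{1-\beta}-C',$$

*where $p>0$ and $C'$ do not depend on $\beta$. At $\beta=1$, the information is infinite.*

*(c) For every finite $\mathcal Z$, there is an infinitely differentiable $F$ with $\beta\le CdT$ such that, under any sampling strategy, $Z^{(T)}$ can be recovered from $W_T$ with probability at least $0.9$.*

The proof is in Appendix C. Part (a) matches Corollary 1 up to a factor $1+o(1)$ when $T\to\infty$, $TL^2\to0$, and $TdL^2\to\infty$. Part (b) shows that the threshold $\eta\beta=1$ is exact, and that the logarithmic divergence near it is real.

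Part (c) separates spherical from Gaussian noise in generalization error itself. Take $\mu$ uniform on $\mathcal Z$, uniform sampling, and $T\ge n$. Let $\ell(w,z)$ equal $0$ if $z$ occurs in the sequence decoded from $w$, and $1$ otherwise. Then

$$\mathrm{gen}\ge1-T/|\mathcal Z|-0.1-e^{-1}>1/2$$

for large $\mathcal Z$. With Gaussian noise and the same $F$, the mutual information is at most $TdL^2/2$, and $L$ was arbitrary.

## 4 Examples

### 4.1 Spherical SGLD

Take the SGLD schedule considered in [13], with $\eta_t=\eta_1/t$ and noise covariance $\eta_tI_d$, but draw the noise from a sphere. Then $r_t=\sqrt{d/\eta_t}$, $\kappa=\eta_1\beta/T$, and $\delta=(1+L\sqrt{\eta_1})/\sqrt d$. If $T\ge2\eta_1\beta$ and $\delta\le1/24$, Theorem 1 gives

$$I(S;W_T)\le(1+C\delta)\frac{\eta_1L^2}2\log T+C(1+\eta_1L^2).$$

This bound does not grow with the dimension.

### 4.2 Averaging and momentum

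Let $r_t=1$ and fix a stepsize $\eta$. The average of the perturbed SGD iterates has $\lambda_t=\eta(T-t+1)/T$. Theorem 1 therefore applies with $\kappa=\eta\beta/2$.

The heavy-ball method $V_t=\gamma V_{t-1}+\eta D_t$, $W_t=W_{t-1}+V_t$, with $V_0=0$ and $\gamma\in[0,1]$, has $\eta_{t,s}=\eta(1+\gamma+\dots+\gamma^{t-s})$. Theorem 1 applies to its last iterate with $\kappa=\eta\beta/(1+\gamma)$. In both examples, $b_t\in[1,2]$.

### 4.3 Noise in the ball

For noise uniform in the unit ball, [13] obtained $I(S;W)\le Td\log(1+L)$, which is linear in small $L$. For the outputs (2), the Gaussian rate holds *without any smoothness assumption on $F$*. Specifically, if $\delta\le1/24$, then

$$I(S;W)\le(1+C\delta)I_{\rm G}+Cd\theta^2+\tfrac12\log d+C.$$

To see this, recall that the first $d$ coordinates of a uniform point of $\mathbb S^{d+1}$ are uniform in the unit ball of $\mathbb R^d$. The algorithm is thus a projection of a spherical algorithm in $\mathbb R^{d+2}$, whose update $F$ neither reads nor changes the last two coordinates. The proof of Theorem 1 used smoothness only to verify condition (7) of Lemma 3. Here that condition holds automatically, with $A$ the last two coordinates and $m=b_T$.

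## 5 Conclusion

The infinite information in a spherical step need not reach the output. Below the stepsize $1/\beta$, the last iterate of perturbed SGD satisfies the Gaussian information bound with the same leading constant. At large stepsizes, the two kinds of noise behave very differently.

Several questions remain. For discontinuous losses, we do not know where memorization begins in the range $1\le\eta\beta\le CdT$. We have not removed the term $\varepsilon$ from Theorem 2, and the constants in that theorem are far from optimized. Finally, our bounds use the worst-case gradient norm, and it would be useful to have versions depending on the observed gradients, as in [11].

## Appendix A. Supporting lemmas

**Lemma 2** (Radial projection). *Let $|a|\le1/2$ and $\xi\sim\nu$. Write $a+\xi=(1+\rho)\omega$, with $|\omega|=1$ and $\rho>-1$. Then*

$$|\rho|\le|\langle a,\xi\rangle|+|a|^2/2.$$

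*The map $\xi\mapsto\omega$ is a bijection of the sphere, and $\omega$ has a density $f_a$ with respect to $\nu$ satisfying*

$$\int f_a\log f_a\,d\nu\le(d/2+1)|a|^2,\qquad\int f_a^2\,d\nu\le e^{2d|a|^2}.$$

*Proof.* Let $s=\langle a,\xi\rangle$. The first claim follows from

$$1+s\le|a+\xi|=\sqrt{1+2s+|a|^2}\le1+s+|a|^2/2.$$

Each ray from the origin meets $a+\mathbb S^{d-1}$ exactly once. Radial projection multiplies surface area by $\langle\xi,\omega\rangle/|a+\xi|^{d-1}$, so $f_a(\omega)=|a+\xi|^d/(1+s)$. Since $-\log(1+s)\le-s+s^2$ for $|s|\le1/2$,

$$\log f_a(\omega)\le(d-1)s+(d/2+1)|a|^2.$$

The two integrals equal $\mathbb E\log f_a(\omega)$ and $\mathbb Ef_a(\omega)$. Their bounds follow from $\mathbb Es=0$ and (1). ∎

**Lemma 3** (Two steps). *Let $b\in[1/4,4]$ and $q=N(0,(1+b^2)I_d/d)$. For measurable $v:\mathbb S^{d-1}\to\mathbb R^d$ with $\sqrt d\,\|v\|_\infty\le U$, let $P_v$ be the law of $b\xi+v(\xi)+\xi_*$, where $\xi,\xi_*\sim\nu$ are independent.*

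*(i) Suppose there are $m>0$ and a set $A$ of $k$ coordinates, with $2\le k\le d/2$, such that*

$$|b(x-x')+v(x)-v(x')|\ge m\,|x_A-x'_A|\qquad\text{for all }x,x'\in\mathbb S^{d-1}. \tag{7}$$

*Then, with $M=C\sqrt{d/k}\,/m$,*

$$\mathrm{KL}(P_v\|q)\le U^2+\log M,\qquad h(P_v)\ge\frac d2\log\frac{4\pi}d-\log M.$$

*(ii) Suppose $d\ge12$ and $\kappa<1$. If $v$ and $\hat v$ are both $\kappa b$-Lipschitz and bounded by $U/\sqrt d$, then*

$$\mathrm{TV}(P_v,P_{\hat v})\le\frac{Ce^{U^2}}{(1-\kappa)^2}\sqrt d\,\|v-\hat v\|_\infty.$$

*Proof.* Rescale space by $\sqrt d$. Put $\zeta=\sqrt d\,\xi$, $V=\sqrt d\,v(\xi)$, and $Y=b\zeta+V$. Primes denote an independent copy of these variables. Let $G$ and $G_j$ be standard Gaussian vectors in $\mathbb R^d$ and $\mathbb R^j$, and let $\gamma$ be the density of $G$. Now $q$ denotes the $N(0,(1+b^2)I_d)$ density.

We use two facts about chi-squared laws. First, the density $\chi$ of $|G|^2$ satisfies $\chi(d)\ge1/(C\sqrt d)$, by Stirling's formula. Second, for $j\ge2$, $\sigma\in[1/5,1]$, and $y\in\mathbb R^j$,

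$$|y+\sigma G_j|^2\text{ has density at most }C/\sqrt j. \tag{8}$$

For $y=0$ this is again Stirling's formula. The general case follows because a noncentral chi-squared law is a mixture of central ones with at least as many degrees of freedom.

*Step 1: a weighted estimate.* Let $w:[0,\infty)\to[0,\infty]$ be continuous and nonincreasing, and put $\bar w=\mathbb E\,w(|G_k|/5)$. We claim that, for all $x\in\mathbb R^d$ and $y\in\mathbb R^k$,

$$\mathbb E\big[\gamma(x-b\zeta)\,w(|y-\zeta_A|)\big]\le C\bar w\,q(x). \tag{9}$$

By monotone convergence, we may assume $w$ is bounded. Let $N$ have density $z\mapsto\gamma(z)\gamma(x-bz)/q(x)$, which is Gaussian with covariance $I_d/(1+b^2)$. Consider the measure

$$\mathbb E\big[w(|y-N_A|);\ |N|^2\in\cdot\,\big].$$

By polar coordinates, it has a continuous density on $(0,\infty)$. The value of this density at $d$ is $\chi(d)/q(x)$ times the left side of (9). Conditioning on $N_A$ and applying (8) to the other coordinates bounds the density by $Cd^{-1/2}\,\mathbb E\,w(|y-N_A|)$. This expectation is at most $\bar w$, because a centered isotropic Gaussian gives the greatest mass, among balls of a given radius, to the centered one [2]. This proves (9).

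Now let $\Gamma(x)=\gamma(x-Y)\gamma(x-Y')/q(x)$. For any function $g\ge0$, we deduce that

$$\mathbb E\Big[w(|\zeta_A-\zeta'_A|)\int\Gamma(x)\,g(\zeta,x-Y)\,g(\zeta',x-Y')\,dx\Big]\le C\bar w\,e^{U^2}\,\mathbb E\,g(\zeta,V+G)^2. \tag{10}$$

Indeed, put $\Lambda=g(\zeta,x-Y)\gamma(x-Y)/\gamma(x-b\zeta)$. The integrand equals $\Lambda\Lambda'\gamma(x-b\zeta)\gamma(x-b\zeta')/q(x)$. Use $\Lambda\Lambda'\le(\Lambda^2+\Lambda'^2)/2$ and symmetry, and integrate out $\zeta'$ by (9). Then (10) follows from the identity

$$\gamma(x-Y)^2/\gamma(x-b\zeta)=e^{|V|^2}\gamma(x-Y-V).$$

*Step 2: proof of (i).* Let $\psi_\epsilon$ be the $N(0,\epsilon^2)$ density. Define

$$p_\epsilon(x)=\chi_\epsilon^{-1}\,\mathbb E\big[\gamma(x-Y)\,\psi_\epsilon(|x-Y|^2-d)\big],\qquad\chi_\epsilon=\mathbb E\,\psi_\epsilon(|G|^2-d).$$

As $\epsilon\to0$, these probability densities converge weakly to the rescaled $P_v$, and $\chi_\epsilon\to\chi(d)$. The norms of $L^2(dx)$ and $L^2(dx/q)$ are lower semicontinuous under weak convergence. It therefore suffices to bound them for small $\epsilon$, when $\chi_\epsilon^{-1}\le C\sqrt d$.

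Fix $Y\ne Y'$, which holds almost surely by (7). The function $\Gamma$ is proportional to a Gaussian density with covariance $\sigma^2I_d$, where $\sigma^2\in[1/2,1]$. Draw $x$ from this Gaussian, and let $x_1$ be its component along $Y-Y'$.

The difference $|x-Y|^2-|x-Y'|^2$ is affine in $x_1$, with slope of magnitude $2|Y-Y'|$. Given $x_1$, the variable $|x-Y|^2$ has density at most $C/\sqrt d$, by (8). So the two squared distances have joint density at most $C/(\sqrt d\,|Y-Y'|)$. Consequently,

$$\int\frac{p_\epsilon^2}q\le C\sqrt d\ \mathbb E\Big[\frac1{|Y-Y'|}\int\Gamma\Big]\le Me^{U^2}.$$

The last step uses (7) and (10), with $g=1$ and $w(r)=1/r$, for which $\bar w\le C/\sqrt k$.

The same joint density bound applies to $\gamma(x-Y)\gamma(x-Y')$, whose integral is at most $(4\pi)^{-d/2}$. Integrating (9) over $x$ shows that $\mathbb E|\zeta_A-\zeta'_A|^{-1}\le C/\sqrt k$. Hence $\int p_\epsilon^2\le(4\pi)^{-d/2}M$.

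The limit thus has a density $p$ obeying both bounds. Jensen's inequality gives $\mathrm{KL}(p\|q)\le\log\int p^2/q$ and $h(p)\ge-\log\int p^2$. Undoing the scaling proves (i).

*Step 3: proof of (ii).* For $s\in[0,1]$, replace $v$ by $v+s(\hat v-v)$. Each such function satisfies (7), with $k=\lfloor d/2\rfloor$ and $m=(1-\kappa)b$. Let $H=\sqrt d\,(\hat v-v)(\xi)$ and $\Delta=\sqrt d\,\|\hat v-v\|_\infty$. Fourier inversion for $\psi_\epsilon$ gives

$$\partial_sp_\epsilon(x)=\frac1{2\pi\chi_\epsilon}\int_{\mathbb R}(1-2it)\,e^{-itd-\epsilon^2t^2/2}\,\phi_t(x)\,dt,$$

where

$$\phi_t(x)=\mathbb E\big[\gamma(x-Y)\,e^{it|x-Y|^2}\langle x-Y,H\rangle\big].$$

Expand $\int|\phi_t|^2/q$ using the independent copy. The phase is then affine in $x$, with gradient $\alpha=2t(Y'-Y)$. For a Gaussian vector $x$ with covariance $\sigma^2I_d$ and a polynomial $P$, completing the square gives

$$\big|\mathbb Ee^{i\langle\alpha,x\rangle}P(x)\big|=e^{-\sigma^2|\alpha|^2/2}\,\big|\mathbb EP(x+i\sigma^2\alpha)\big|.$$

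Apply this to the normalized $\Gamma$, with $P(x)=\langle x-Y,H\rangle\langle x-Y',H'\rangle$. Writing $g(\zeta,z)=|\langle z,H\rangle|+\Delta$, we obtain

$$\int\frac{|\phi_t|^2}q\le\mathbb E\Big[(1+|\alpha|)^2e^{-|\alpha|^2/4}\int\Gamma(x)\,g(\zeta,x-Y)\,g(\zeta',x-Y')\,dx\Big].$$

The prefactor is at most $Ce^{-|\alpha|^2/8}$. Use (7) and (10) with $w(r)=e^{-t^2m^2r^2/2}$. Since $\mathbb E\,g(\zeta,V+G)^2\le C(1+U^2)\Delta^2$, this gives

$$\|\phi_t\|_{L^2(dx/q)}\le C\Delta e^{U^2}(1+t^2m^2/25)^{-k/4}.$$

Because $k\ge6$, Minkowski's inequality now yields

$$\|\partial_sp_\epsilon\|_{L^2(dx/q)}\le C\Delta e^{U^2}\sqrt d\,\Big(\frac1{m\sqrt k}+\frac1{m^2k}\Big)\le\frac{C\Delta e^{U^2}}{m^2}.$$

Integrate over $s$, let $\epsilon\to0$, and use $\|\cdot\|_{L^1(dx)}\le\|\cdot\|_{L^2(dx/q)}$. ∎

## Appendix B. Proof of Theorem 2

We may assume $d\ge1024(1+K)^2$, since otherwise $C\varepsilon\ge1$.

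Fix $S$ and an index $j$. Let $W^{-j}$ be the output when sampling is uniform over the other $n-1$ indices. Its law does not depend on $z_j$. Hence $|\mathrm{gen}|$ is at most twice the supremum, over $S$, $j$, and $z$, of

$$\big|\mathbb E\,\ell(W,z)-\mathbb E\,\ell(W^{-j},z)\big|. \tag{11}$$

Generate the samples from independent variables $B_t\sim\mathrm{Bernoulli}(1/n)$ and $i_t$ uniform on $\{1,\dots,n\}\setminus\{j\}$. Use $z_j$ when $B_t=1$, and $z_{i_t}$ otherwise. Condition on $i^{(T)}$ throughout. The map $\Phi_t(w)=w-\eta_tF(w,z_{i_t})$ is $(1+K)$-Lipschitz, and

$$W_t=\Phi_t(W_{t-1})+B_t\Delta_t(W_{t-1})+c_t\xi_t,\qquad|\Delta_t|\le2c_t\theta_t.$$

*The auxiliary path.* Set $\alpha_0=0$ and $\alpha_t=\alpha_{t-1}/2+2B_t\theta_t$. Then $\alpha_t\le4\theta$ and $\mathbb E\alpha_t\le4\theta/n$. Starting from $\tilde W_0=W_0$, define

$$a_t=\frac{\Phi_t(W_{t-1})-\Phi_t(\tilde W_{t-1})+B_t\Delta_t(W_{t-1})}{c_t},\qquad\bar a_t=a_t\mathbf 1\{|a_t|\le\alpha_t\},$$

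$$\bar a_t+\xi_t=(1+\rho_t)\,\omega_t,\qquad\tilde W_t=\Phi_t(\tilde W_{t-1})+c_t\omega_t,$$

with $\rho_t$ and $\omega_t$ as in Lemma 2.

Let $\mathcal G_t$ be the event that $|\langle\bar a_s,\xi_s\rangle|\le\alpha_s/(16(1+K))$ for all $s\le t$. By (1) and a union bound, $\mathbb P(\mathcal G_T^c)\le2\varepsilon$. We claim that

$$|a_t|\le\alpha_t\ \text{ on }\mathcal G_{t-1},\qquad|W_t-\tilde W_t|\le\frac{c_t\alpha_t}{8(1+K)}\ \text{ on }\mathcal G_t. \tag{12}$$

The first inequality is clear for $t=1$. Whenever it holds, $W_t-\tilde W_t=c_t\rho_t\omega_t$. The second then follows from Lemma 2, because $\alpha_t/2\le2d^{-1/2}\le1/(16(1+K))$. In turn, the second inequality and $c_t/c_{t+1}\le4$ give $|a_{t+1}|\le\alpha_t/2+2B_{t+1}\theta_{t+1}=\alpha_{t+1}$. This proves (12) by induction.

*The auxiliary path conceals the use of $z_j$.* Given $B=B^{(T)}$, the map $\xi^{(t)}\mapsto\omega^{(t)}$ is a bijection. So $\bar a_t$ is a function of $(B,\omega^{(t-1)})$, and the density of $\omega^{(T)}$ with respect to $\nu^{\otimes T}$ is

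$$f=\mathbb E_B\prod_tf_{\bar a_t}(\omega_t).$$

For $|a|,|a'|\le4/\sqrt d$, Lemma 2 and the Cauchy–Schwarz inequality give

$$\int f_af_{a'}\,d\nu=1+\int(f_a-1)(f_{a'}-1)\,d\nu\le1+Cd\,|a||a'|.$$

Let $B'$ be an independent copy of $B$, with associated sequence $\alpha'_t$. Integrating out $\omega_T,\dots,\omega_1$ in that order,

$$\int f^2\,d\nu^{\otimes T}\le\mathbb E\exp\Big(Cd\sum_t\alpha_t\alpha'_t\Big)\le\mathbb E\exp\Big(\sum_{s,s'}M_{ss'}B_sB'_{s'}\Big),$$

where $M_{ss'}=Cd\,\theta_s\theta_{s'}2^{-|s-s'|}$.

Since $d\theta^2\le1$, the row and column sums of $M$ are bounded by a universal constant. Its total sum is at most $Cd\sum_s\theta_s^2\le CI_{\rm G}$. For $x\ge0$ bounded by a universal constant, $\mathbb Ee^{xB_s}\le e^{Cx/n}$. Applying this first to $B$ and then to $B'$ gives $\int f^2\,d\nu^{\otimes T}\le\exp(CI_{\rm G}/n^2)$. By Jensen's and Pinsker's inequalities,

$$\mathrm{TV}\big(P_{\omega^{(T)}},\nu^{\otimes T}\big)\le C\sqrt{I_{\rm G}}/n. \tag{13}$$

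The path $\tilde W^{(T)}$ is a function of $\omega^{(T)}$ alone. Under $\nu^{\otimes T}$, it is exactly the run that omits $z_j$.

*Part (b).* Let $\tilde W$ be the given convex combination of the $\tilde W_t$. By (12),

$$\mathbb E\big[|W-\tilde W|\,\mathbf 1_{\mathcal G_T}\big]\le4\theta\max_tc_t/n.$$

Together with (13), this bounds (11) by $(C\sqrt{I_{\rm G}}+4L_\ell\theta\max_tc_t)/n+2\varepsilon$.

*Part (a).* Put $\hat W_{T-2}=\tilde W_{T-2}$, and $\hat W_t=\Phi_t(\hat W_{t-1})+c_t\xi_t$ for $t=T-1,T$. By (13), the laws of $\hat W_T$ and $W^{-j}$ are within $C\sqrt{I_{\rm G}}/n$ in total variation.

Condition on $(B,\xi^{(T-2)})$, and suppose $\mathcal G_{T-2}$ holds. Then $(W_T-\tilde W_{T-2})/c_T$ and $(\hat W_T-\tilde W_{T-2})/c_T$ have laws $P_v$ and $P_{\hat v}$ as in Lemma 3, with $b=b_T$. Both $v$ and $\hat v$ are $Kb_T$-Lipschitz, and $\|\hat v\|_\infty\le5\theta$.

Since $W_{T-1}-\hat W_{T-1}=c_{T-1}a_{T-1}$, inequality (12) gives

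$$\|v-\hat v\|_\infty\le8\alpha_{T-1}+2B_T\theta_T\le16\alpha_T\le64\theta.$$

Apply Lemma 3(ii) with $U=69$, and average over the conditioning:

$$\mathrm{TV}(P_{W_T},P_{\hat W_T})\le\frac{C\sqrt d\,\theta}{(1-K)^2\,n}+2\varepsilon.$$

As $\sqrt d\,\theta\le2\sqrt{I_{\rm G}}$, the triangle inequality gives the required bound on (11). ∎

## Appendix C. Proof of Theorem 3

### C.1 The leading constant

Let $\mu$ be uniform on the sphere of radius $L$. Take $F(w,z)=-z$ and $Z_t=z_1$ for all $t$, so that $W_T=Tz_1+\sum_t\xi_t$. Apply the Donsker–Varadhan inequality conditionally on $W_T$, with test function $s\langle z_1,W_T\rangle$. By (1),

$$I(S;W_T)\ge sTL^2-\frac{s^2L^2}{2d}\,(T^2L^2+T).$$

The choice $s=d/(1+TL^2)$ gives $TdL^2/(2(1+TL^2))\ge I_{\rm G}/(1+TL^2)$. ∎

### C.2 The threshold

Let $\mu=N(0,I_d)$ and $F(w,z)=\beta\,\Pi(w-z)$, where $\Pi$ projects onto the centered ball of radius $L$. This is the gradient of a Huber loss.

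With probability at least $2^{-T}$, the last sampled index has not been used before. In that case $Z_T$ is independent of $W_{T-1}$. Since $|W_{T-1}|\le T(1+L)$, the event $|W_{T-1}-Z_T|\le L$ has probability at least some $p>0$ that does not depend on $\beta$. On this event,

$$W_T=Z_T+(1-\beta)(W_{T-1}-Z_T)+\xi_T.$$

Let $E$ be the event that $\big||W_T-z_i|-1\big|\le(1-\beta)L$ for some $i$. It has probability at least $p$ under the joint law of $(S,W_T)$. Because $\mu$ has a bounded density, $E$ has probability at most $C''(1-\beta)$ under the product of the marginals, with $C''$ independent of $\beta$. Data processing applied to $\mathbf 1_E$ gives

$$I(S;W_T)\ge p\log\frac1{C''(1-\beta)}-\log2.\qquad∎$$

### C.3 Memorization

The update will round the iterate to a fine lattice, and then add a tiny offset that encodes the history. Spherical noise leaves this offset readable at the next step.

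*Rounding.* Let $\epsilon=1/(40dT)$. Choose a smooth nondecreasing function $g$ with $g'\le2/\epsilon$, such that $g(x)=\lfloor x\rfloor$ whenever $x-\lfloor x\rfloor\le1-\epsilon$. For $\tau>0$, put $Q(w)=(\tau g(w_i/\tau))_{i\le d}$. The map $w\mapsto w-Q(w)$ is a gradient, is bounded by $\tau\sqrt d$, and is $(2/\epsilon)$-Lipschitz.

Each coordinate of $\xi\sim\nu$ has a density. So as $\tau\to0$, each coordinate of $(y+\xi)/\tau$ becomes uniform modulo $1$ in total variation, uniformly in $y$. Fix $\tau\le L/(2\sqrt d)$ so small that

$$\mathbb P\big(Q(y+\xi)\notin\tau\mathbb Z^d\big)\le2d\epsilon=\frac1{20T}\qquad\text{for all }y. \tag{14}$$

Let $\mathcal C$ be the finite set of points of $\tau\mathbb Z^d$ with norm at most $(T+1)(1+L)$.

*Offsets.* List the words over $\mathcal Z$ of length at most $T$ as $s_0,\dots,s_N$, in order of length, so that $s_0$ is empty. Let $\mathbf e$ be the first coordinate vector. We will choose distinct offsets $m_1,\dots,m_N\in(0,\tau)$, which define the compact sets

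$$E_0=\{0\},\qquad E_i=\mathcal C+m_i\mathbf e+\mathbb S^{d-1}\quad(i\ge1).$$

We will also choose smooth, compactly supported functions $\varphi_i$ that equal $1$ near $E_i$. The choices are made for $i=0,1,\dots,N$ in turn, as follows.

1. If $i\ge1$, choose a new value $m_i$ with $0\notin E_i$. This excludes only finitely many values. Take $m_i$ so small that, for every $i'<i$, we have $m_i<\delta_{i'}$, and both the supremum norm and the Lipschitz constant of $m_i\nabla(w_1\varphi_{i'}(w))$ are at most $\min\{L,1\}/(2N)$.

2. Distinct unit spheres meet in a null set. So $E_i$ is null for the law of $y+m\mathbf e+\xi$, for each $y\in\mathcal C$ and $m\in\{0,m_1,\dots,m_{i-1}\}$. Choose $\delta_i>0$ so that each of these laws gives mass at most $1/(20TN)$ to the closed $2\delta_i$-neighborhood of $E_i$. If $i\ge1$, also require that this neighborhood omit $0$.

3. Choose $\varphi_i$ supported in the $\delta_i$-neighborhood of $E_i$.

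These choices ensure that

$$\mathbb P\big(y+m_j\mathbf e+\xi\in\operatorname{supp}\varphi_i\big)\le\frac1{20TN}\qquad(y\in\mathcal C,\ j\ge1,\ i\ne j). \tag{15}$$

For $j<i$ this is immediate. For $j>i$ it follows from $m_j<\delta_i$ and the case $m=0$ of the second choice.

*The update.* When $s_i$ has length less than $T$, let $j(i,z)>i$ be the index of the word obtained by appending $z$ to $s_i$. Define

$$F(w,z)=w-Q(w)-\sum_{i:\,|s_i|<T}m_{j(i,z)}\,\nabla\big(w_1\varphi_i(w)\big).$$

This is a smooth gradient with $|F|\le L$ and $\beta\le80dT+1$. In particular $|W_t|\le T(1+L)$, so $Q(W_t)$ lies in $\mathcal C$ whenever it is a lattice point.

Say that $w$ has *label* $i$ if $w\in E_i$ and $w\notin\operatorname{supp}\varphi_{i'}$ for every $i'\ne i$. A point has at most one label. The initial point has label $0$, and $Q(0)=0\in\mathcal C$.

Suppose $W_{t-1}$ has label $i$, with $s_i=Z^{(t-1)}$, and $Q(W_{t-1})\in\mathcal C$. Then

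$$W_t=Q(W_{t-1})+m_{j(i,Z_t)}\,\mathbf e+\xi_t.$$

By (14) and (15), except with conditional probability at most $1/(10T)$, the point $W_t$ has label $j(i,Z_t)$ and $Q(W_t)\in\mathcal C$. A union bound over $t$ shows that, with probability at least $0.9$, the label of $W_T$ is the index of the word $Z^{(T)}$. ∎
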